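\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{On the negative powers of band matrices which can be approximated by finite sections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $W$ be a bounded, non-negative and injective band matrix indexed by $\Z$, possibly without a spectral gap, and let $W_N$ be its section on $[-N,N]$. We show that $W_N^{-s}$ approximates every finite diagonal element of $W^{-s}$, for every periodic $W$, if and only if $s>0$ lies in $(0,1]\cup[2,3]\cup[4,5]\cup\cdots$. In the other intervals there are examples which diverge for every boundary condition at the two end sites. Without periodicity, or on $\Z^2$, only $(0,1]$ remains. For each Toeplitz $W$ and each finitely supported $f$, we find the exact exponent at which the approximation of $(W^{-s}f|f)$ breaks down.
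\end{abstract}

\section{Introduction}

A harmonic lattice field with coupling matrix $W$ is described by the negative powers of $W$. The ground state covariance is proportional to $W^{-1/2}$, a static force $f$ causes the displacement $W^{-1}f$, and the higher powers govern the response at low frequencies. In practice these are computed on a finite lattice. Werpachowski~\cite{werp} proved that for a sparse, bounded and non-negative $W$ the elements of the powers of finite sections, with suitable boundary conditions in the corners, converge to those of $W^\alpha$. He obtains all real $\alpha$ when $\inf\sigma(W)>0$, but only $\alpha\ge0$ when there is no gap. An element of a negative power can be finite without a gap, and we ask how far the theorem extends to such elements.

For $-1\le\alpha<0$ the function $\lambda^\alpha$ is operator convex, and convergence follows from Jensen's operator inequality. Sarmavuori and S\"arkk\"a~\cite{sarm} develop this argument for general sections, and theirs is the closest positive result known to us. Inverses of large Toeplitz matrices have been studied in detail; see~\cite{bgr} for their central columns and~\cite{berg,rambour} for symbols with zeros. On the negative side, projection methods for ill-posed equations may diverge~\cite{seidman,kindermann}. This does not decide what happens to a fixed element of a band matrix, least of all a periodic one.

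For periodic matrices and symmetric sections, the set of exponents for which the approximation always works turns out to be disconnected: it consists of every other unit interval. The reason is that the boundary can couple $f$ to a very soft mode which $f$ does not excite on the infinite lattice. We also compute the exact strength of this effect for banded Toeplitz matrices. Musina and Nazarov~\cite{musina,nazarov} found an alternation of a different kind, in the sign of the difference of two fractional Laplacians. We borrow from their work the device of shifting the exponent by an even integer.

\section{Main results}

Throughout, $W$ is a Hermitian matrix indexed by $\Z$ (or by $\Z^2$, where stated) such that
\begin{enumerate}
\item $\norm{W}<\infty$,
\item $W_{mn}=0$ when $\abs{m-n}$ exceeds some constant,
\item $W\ge0$ and $\ker W=\{0\}$ in $\ell^2$.
\end{enumerate}
Let $V_N$ be the space of vectors supported in $[-N,N]$ (or $[-N,N]^2$), and let $\Pi_N$ be the orthogonal projection onto it. The finite section is the operator
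\[
W_N=\Pi_NW\Pi_N+D \quad\text{on } V_N \ .
\]
The \emph{boundary condition} $D$ is any Hermitian matrix, possibly depending on $N$, such that $DV_{N-1}=0$ and $W_N>0$. On $\Z$ it occupies the four corners, as in~\cite{werp}. The inequality $W_N>0$ is automatic for $D\ge0$.

For $s>0$ we put $(W^{-s}f|f)=\int\lambda^{-s}\,d\mu_f\in[0,\infty]$, where $\mu_f$ is the spectral measure of $f$. Taking for $f$ the basis vector $e_m$ gives $(W^{-s})_{mm}$. The question is whether
\begin{equation}
\label{eq:conv}
\lim_{N\to\infty}(W_N^{-s}f|f)=(W^{-s}f|f) \ .
\end{equation}

\begin{theorem}
\label{th:periodic}
Let $s>0$, and let $k\ge0$ be an integer.
\begin{enumerate}
\item[(a)] If $2k\le s\le 2k+1$, then~\eqref{eq:conv} holds for every periodic $W$ on $\Z$, all boundary conditions $D\ge0$ and every finitely supported $f$ with $(W^{-s}f|f)<\infty$.
\item[(b)] If $2k+1<s<2k+2$, then for every $\gamma>0$ there is a real $W$ of period $3$ such that $(W^{-s})_{00}<\infty$, while $(W_N^{-s})_{00}\ge N^\gamma$ for all large $N$ and all boundary conditions.
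\end{enumerate}
\end{theorem}

By polarization, (a) gives $(W_N^{-s})_{mn}\to(W^{-s})_{mn}$ whenever the two diagonal elements are finite. The case $k=0$ of (a) is the operator convex range mentioned above. It needs neither periodicity nor dimension one, while the other intervals need both.

\begin{theorem}
\label{th:other}
\begin{enumerate}
\item[(a)] For all $s>1$ and $\gamma>0$ there is a real periodic $W$ on $\Z^2$ with the properties stated in Theorem~\ref{th:periodic}(b).
\item[(b)] There is a real $W$ on $\Z$ with eleven diagonals such that all elements of all real powers of $W$ are finite, while for every $s>1$ and every $m$ we have $(W_N^{-s})_{mm}\to\infty$, uniformly in the boundary condition.
\end{enumerate}
\end{theorem}

For the last result, write $\hat f(z)=\sum_nf_nz^n$. A Toeplitz matrix $W$ multiplies $\hat f$ by a Laurent polynomial $w$, which is non-negative on the unit circle. Suppose that $w$ has zeros $t_1,t_2,\dots$ on the circle, of orders $2q_j$. (If it has none, \cite{werp} applies.) Let $f\ne0$ be finitely supported, and let $r_j\ge0$ be the order of vanishing of $\hat f$ at $t_j$. Then $(W^{-s}f|f)$ is finite exactly when
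\[
s<s_0:=\min_j\frac{2r_j+1}{2q_j} \ ,
\]
and $s_0$ is not an integer. If its integer part $[s_0]$ is even, put $s_1=\infty$. If $[s_0]=2k+1$, the integers $d_j=r_j-(2k+1)q_j$ are non-negative, and $d_j<q_j$ for some $j$. In that case put
\[
d=\min\{d_j : d_j<q_j\} \ ,\qquad q=\max_jq_j \ ,\qquad s_1=2k+1+\frac{2d+3}{2q} \ .
\]

\begin{theorem}
\label{th:toeplitz}
Let $W$ and $f$ be as above, let $D=0$ and $0<s<s_0$. Then~\eqref{eq:conv} holds if and only if $s<s_1$. For $s_1\le s<s_0$,
\begin{equation}
\label{eq:rate}
0<\limsup_{N\to\infty}N^{-2q(s-s_1)}(W_N^{-s}f|f)<\infty \ .
\end{equation}
If only one $j$ satisfies $d_j=d<q_j$, the lower limit is positive as well.
\end{theorem}

\section{Physical example}

The massless chain has $w=\abs{1-z}^2$. Here, and whenever all zeros of $w$ have the same order, $s_1>s_0$, so the sections with $D=0$ approximate every finite value $(W^{-s}f|f)$.

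Now give the chain a second, softer mode at the edge of the Brillouin zone:
\[
w=\abs{1-z}^2\abs{1+z}^8 \ ,\qquad \hat f=(1-z)(1+z)^6 \ .
\]
We find $s_0=3/2$, $k=d=0$, $q=4$ and $s_1=11/8$. Thus for $11/8<s<3/2$ the integral
\[
(W^{-s}f|f)=\int_0^1\abs{2\sin\pi x}^{2-2s}\abs{2\cos\pi x}^{12-8s}\,dx
\]
is finite, but $(W_N^{-s}f|f)$ lies between two positive multiples of $N^{8s-11}$.

\section{Proof of Theorem~\ref{th:periodic}}

In all proofs $N$ is large, and $c,C$ denote positive constants independent of $N$ and $D$. We write $(\nabla x)_n=x_n-x_{n-1}$ and $\Delta=\nabla^*\nabla\ge0$.

\subsection{Convergence}

We begin with the standard argument for $0\le\sigma\le1$. Let $D\ge0$, and let $g\in\ell^2$ satisfy $(W^{-\sigma}g|g)<\infty$. For $t\ge0$,
\[
((W_N+t)^{-1}\Pi_Ng|\Pi_Ng)=\max_{v\in V_N}\left[2\operatorname{Re}(g|v)-((W_N+t)v|v)\right] \ .
\]
This lies between the maxima over $V_{N-1}$ and over $V_N$ of the same expression with $W$ in place of $W_N$. Both increase to $((W+t)^{-1}g|g)$. Consequently
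\begin{equation}
\label{eq:base}
(W_N^{-\sigma}\Pi_Ng|\Pi_Ng)\to(W^{-\sigma}g|g) \ .
\end{equation}
Indeed, $\sigma=0$ is trivial and $\sigma=1$ is the case $t=0$. For the other values we use dominated convergence and $\lambda^{-\sigma}=\pi^{-1}\sin(\pi\sigma)\int_0^\infty t^{-\sigma}(\lambda+t)^{-1}dt$.

Now let $W$ be periodic on $\Z$. After the sites are grouped into cells, $W$ multiplies $\hat v$ by a matrix Laurent polynomial $w(z)$. Since $W$ is injective, $\det w\not\equiv0$. Let $\nu\ge0$ be the largest order of vanishing of $\det w$ on the circle. For $v\in V_N$ we have $\abs{\hat v(z)}^2\le(2N+1)\norm{v}^2$ on the circle. So, for small $c$, the arcs of length $c/N$ centered at the zeros carry at most half of $\norm{v}^2$. Outside them $w\ge c\det w\ge cN^{-\nu}$. This gives the familiar bound
\begin{equation}
\label{eq:gap}
W_N\ge cN^{-\nu} \ .
\end{equation}

Suppose that $s\ge2k$ and $(W^{-s}f|f)<\infty$. Then $g=W^{-k}f$ belongs to $\ell^2$. Its transform is rational and square integrable, so it has no pole on the circle, and $g$ decays exponentially. For $g'=\Pi_{[N/2]}g$ we have $W_N^kg'=W^kg'=f+O(e^{-cN})$ and $g'=\Pi_Ng+O(e^{-cN})$. By~\eqref{eq:gap},
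\begin{equation}
\label{eq:shift}
\norm{W_N^{-s/2}f-W_N^{-(s-2k)/2}\Pi_Ng}\to0 \ .
\end{equation}
Part (a) follows from~\eqref{eq:shift} and~\eqref{eq:base} with $\sigma=s-2k$.

\subsection{A lower bound independent of the boundary condition}

Let $1\le\sigma\le2$, $g\in V_N$ and $0\ne v\in V_{N-1}$. The Cauchy--Schwarz inequality gives $\abs{(v|g)}^2\le(W_N^{-\sigma}g|g)(W_N^\sigma v|v)$. H\"older's inequality bounds the last factor by $(W_Nv|v)^{2-\sigma}\norm{W_Nv}^{2\sigma-2}$. Since $Dv=0$,
\begin{equation}
\label{eq:test}
(W_N^{-\sigma}g|g)\ge\frac{\abs{(v|g)}^2}{(Wv|v)^{2-\sigma}\norm{\Pi_NWv}^{2\sigma-2}} \ .
\end{equation}
We shall construct $v$ for which almost all of $Wv$ lies outside the section.

\subsection{The matrix of period three}

Fix positive integers $p,q,r$ with $r\ge p$, and put $L=r+p+2$. We identify a triple $(u,x,y)$ of sequences with $v\in\ell^2(\Z)$ by the unitary map
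\begin{equation}
\label{eq:code}
v_{3n}=u_n \ ,\qquad v_{3n+1}=\frac{(x+y)_{n+L}}{\sqrt2} \ ,\qquad v_{3n-1}=\frac{(x-y)_{n-L}}{\sqrt2} \ .
\end{equation}
With $T=\Delta^p$, define $W$ by
\begin{equation}
\label{eq:form}
(Wv|v)=\norm{u-\nabla^rx}^2+(Tx|x)+\norm{\nabla^qy}^2 \ .
\end{equation}
This matrix is real, has period $3$ and has properties 1--3. Moreover,
\begin{equation}
\label{eq:action}
W(\nabla^rx,x,y)=(0,Tx,\Delta^qy) \ .
\end{equation}

The vector $e_0$ lies in the component $u$, which is not coupled to $y$. Put $\beta=(1-z)^r$, and write $T$ also for the symbol of $T$. The symbol of the $(u,x)$ block is
\[
\begin{pmatrix}1&-\beta\\-\bar\beta&\abs{\beta}^2+T\end{pmatrix} \ .
\]
Its determinant is $T$ and its larger eigenvalue lies in $[1,C]$, so the smaller eigenvalue satisfies $\lambda\ge T/C$. A unit eigenvector for $\lambda$ obeys $(1-\lambda)u=\beta x$, whence $\lambda\ge1/2$ or $\abs{u}\le2\abs{\beta}$. Integrating over the circle, we obtain for every $q$
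\begin{equation}
\label{eq:finite}
(W^{-s})_{00}\le C+C\int\abs{\beta}^2T^{-s} \ .
\end{equation}

In a section, the shifts in~\eqref{eq:code} tie $y$ to $x$ near both ends, and $y$ can absorb a force acting there on $x$. Put $M=[N/3]$ and $K=M-1-r$.

\medskip\noindent\textbf{Claim.} \emph{Let $x$ be supported in $[-K,K]$ and $\xi$ in $M+1-L<\abs{n}\le M$, and let both be bounded by $B$. Then there is $y$ such that $(\nabla^rx,x,y)\in V_{N-1}$ and}
\begin{equation}
\label{eq:absorb}
\norm{\nabla^qy}^2\le CB^2N^{4L+3} \ ,\qquad \norm{\Pi_N(0,\xi,\Delta^qy)}^2\le CB^2N^{4L+3-2q} \ .
\end{equation}

To prove this, split $\xi=\xi^++\xi^-$ into its parts on $n>0$ and $n<0$. Let $y^0$ be the solution of the recurrence $\Delta^qy^0=-\xi^+$ which vanishes for $n\le M-L$. Let $F$ be the polynomial of degree at most $q+2L+1$ which interpolates $x-y^0$ at the integers of $[M-L,M+L+1+q]$. This interval has fixed length, and the data on it are $O(B)$. Hence the coefficients of $F$ in powers of $n-M$ are $O(B)$.

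Take a smooth function $\chi$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$, and put $G_n=\chi(n/M)F(n)$. Then
\begin{equation}
\label{eq:G}
\abs{(\nabla^lG)_n}\le CBN^{q+2L+1-l} \qquad (\abs{n}\le N,\ 0\le l\le2q) \ .
\end{equation}
Define $y^+=y^0+G$ for $n\le M+L+1+q$, and $y^+=0$ beyond. Then $y^+=0$ for $n\le M/4$, $y^+=x$ for $n\ge M-L$, and
\[
\Delta^qy^+=-\xi^++O(BN^{2L+1-q}) \quad\text{for } n\le M+L+1 \ .
\]
The reflected construction, applied to $-x$ and $-\xi^-$, gives $y^-$ with $y^-=0$ for $n\ge-M/4$, $y^-=-x$ for $n\le L-M$, and
\[
\Delta^qy^-=\xi^-+O(BN^{2L+1-q}) \quad\text{for } n\ge-M-L-1 \ .
\]

Put $y=y^++y^-$. Then $x+y$ vanishes for $n\le L-M$ and for $n>K$, and $x-y$ vanishes for $n\ge M-L$ and for $n<-K$. Also, $\nabla^rx$ is supported in $[-K,M-1]$. So only indices $\abs{n}\le M-1$ contribute to~\eqref{eq:code}, and $(\nabla^rx,x,y)\in V_{N-1}$. The first bound in~\eqref{eq:absorb} follows from~\eqref{eq:G}, because $y=O(B)$ within any fixed distance of $\pm M$.

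The projection $\Pi_N$ retains only coordinates with $\abs{n}\le M+1$ in~\eqref{eq:code}. It therefore involves $\xi+\Delta^qy$ only on $[L-M-1,M+L+1]$, where $\xi^-=0$. It involves $\xi-\Delta^qy$ only on $[-M-L-1,M+1-L]$, where $\xi^+=0$. On these intervals both expressions are $O(BN^{2L+1-q})$. This proves the claim.

\subsection{Divergence}

Let $s=2k+\sigma$ with $1<\sigma<2$. Choose $p$ such that $2p(2-\sigma)>1$, and put $r=2p(k+1)-1$. Then $2r-2ps>-1$, so $(W^{-s})_{00}<\infty$ by~\eqref{eq:finite}.

We check that $g=W^{-k}e_0$ is finitely supported. Identifying sequences with their transforms, start from $(u^0,x^0)=(1,0)$ and put $\phi^j=x^j+\bar\beta u^j$. The equation $W(u^{j+1},x^{j+1},0)=(u^j,x^j,0)$ is solved by
\[
x^{j+1}=\phi^j/T \ ,\quad u^{j+1}=u^j+\beta x^{j+1} \ ,\quad \phi^{j+1}=(1+\abs{\beta}^2)\phi^j/T+\bar\beta u^j \ .
\]
By induction, for $j\le k$ the functions $u^j,x^j,\phi^j$ are Laurent polynomials, and $\phi^j$ vanishes at $z=1$ to the exact order $r-2pj$. Thus $g=(u^k,x^k,0)$ has finite support, $W_N^kg=e_0$, and $(W_N^{-s})_{00}=(W_N^{-\sigma}g|g)$.

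Let $x_n=n^{2p-1}$ for $\abs{n}\le K$ and $x_n=0$ otherwise. Then $\xi=Tx$ is supported in $K-p<\abs{n}\le K+p$, and $K-p=M+1-L$. The claim applies with $B=CN^{2p-1}$ and yields $v=(\nabla^rx,x,y)\in V_{N-1}$. By~\eqref{eq:form}, \eqref{eq:action} and~\eqref{eq:absorb},
\[
(Wv|v)\le CN^{4p+4L+1} \ ,\qquad \norm{\Pi_NWv}^2\le CN^{4p+4L+1-2q} \ .
\]
Further, $(v|g)=(x|\phi^k)$ is a non-zero constant, since $\phi^k$ vanishes at $1$ to the exact order $2p-1$. Now~\eqref{eq:test} gives
\[
(W_N^{-s})_{00}\ge cN^{2q(\sigma-1)-4p-4L-1} \ .
\]
Neither $p$ nor $L$ depends on $q$, so a large $q$ proves (b).

\section{Proof of Theorem~\ref{th:other}}

For $s>2$, Jensen's inequality gives $(W_N^{-s})_{mm}\ge((W_N^{-2})_{mm})^{s/2}$. In both parts it is therefore enough to prove divergence for the exponent $\sigma=\min(s,2)$.

\subsection{The square lattice}

Write the sites as $(n,n')$. We use~\eqref{eq:code} in each row $n'=\mathrm{const}$, with $L=r+3$ and an even integer $r\ge s$. The operators $\nabla$ and $\Delta$ act on $n$, and $\Delta'$ is the copy of $\Delta$ acting on $n'$. Define $W$ by~\eqref{eq:form} with $T=\Delta+\Delta'^2$. Its symbol satisfies $T\ge\abs{1-z}^2$, so~\eqref{eq:finite}, now with an integral over the torus, gives $(W^{-s})_{00}<\infty$.

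Let $\kappa(\eta)=2\operatorname{arsinh}(1-\cos\eta)$, so that $\Delta\cosh(n\kappa)=-(2-2\cos\eta)^2\cosh(n\kappa)$. Take a non-zero smooth function $\psi\ge0$ supported in $[-1,1]$, and put
\[
h(n,n')=\int\psi(\zeta)\cosh\bigl(n\kappa(\zeta/\sqrt N)\bigr)\,e^{in'\zeta/\sqrt N}\,d\zeta \ .
\]
Then $Th=0$. The function $\kappa$ is smooth and has a double zero at $0$. Hence, for $\abs{n}\le N$, the hyperbolic cosine and each of its $\zeta$-derivatives are bounded uniformly in $N$. Integration by parts gives $\abs{h(n,n')}\le C_l(1+\abs{n'}/\sqrt N)^{-l}$ for every $l$. Also, with $\eta=\zeta/\sqrt N$,
\[
(\nabla^rh)(0,0)=\int\psi(\zeta)(2-2\cos\eta)^r\cosh(r\kappa(\eta)/2)\,d\zeta\ge cN^{-r} \ .
\]

Let $x=h$ for $\abs{n}\le K$, $\abs{n'}<N$, and $x=0$ elsewhere. Then $Tx=\xi+\xi'$, where $\xi$ is bounded and supported in $\abs{n}\in\{K,K+1\}$, $\abs{n'}<N$. The term $\xi'$ comes from the cut in $n'$, so $\norm{\xi'}=O(N^{-l})$ for every $l$. Applying the claim in each row $\abs{n'}<N$, we get $v\in V_{N-1}$ with
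\[
\abs{(v|e_0)}\ge cN^{-r} \ ,\quad (Wv|v)\le CN^{4L+4} \ ,\quad \norm{\Pi_NWv}^2\le CN^{4L+4-2q} \ .
\]
By~\eqref{eq:test}, $(W_N^{-\sigma})_{00}\ge cN^{2q(\sigma-1)-4L-4-2r}$. A large $q$ proves (a).

\subsection{A matrix without periodicity}

Put $\varepsilon_n=e^{-n^2}$. Consider pairs $(x,y)$, with $x$ indexed by $\Z$ and $y$ by $\abs{n}\ge2$. We identify them unitarily with $v\in\ell^2(\Z)$ by setting $v_{2n}=x_n$ for $\abs{n}\le1$, and
\[
v_{2n}=\frac{x_n-\varepsilon_ny_n}{\sqrt{1+\varepsilon_n^2}} \ ,\qquad v_{2n-3\operatorname{sgn}n}=\frac{\varepsilon_nx_n+y_n}{\sqrt{1+\varepsilon_n^2}} \qquad (\abs{n}\ge2) \ .
\]
Define $W(x,y)=((1+\Delta)x,\varepsilon^2y)$. This matrix has properties 1--3, and $W_{mn}=0$ for $\abs{m-n}>5$. Each $e_m$ is a finitely supported pair, so its spectral measure is supported away from $0$. Hence all elements of all real powers are finite.

Let $\varrho>1$ solve $\varrho+1/\varrho=3$, and let $K=[N/2]$. Put $x_n=\varrho^n$ for $\abs{n}\le K+1$ and $y_n=x_n/\varepsilon_n$ for $\abs{n}\in\{K,K+1\}$. All other entries are zero. The even coordinates $v_{2n}$ vanish for $\abs{n}\ge K$, and the odd ones vanish outside $[1-2K,2K-1]$. Thus $v\in V_{N-1}$, and clearly $(Wv|v)\le C\varrho^{2K}$.

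The sequence $(1+\Delta)x$ is supported in $\abs{n}\in\{K+1,K+2\}$. Its even coordinates lie outside $[-N,N]$, and its odd coordinates carry a factor $\varepsilon_n$. Since also $\norm{\varepsilon^2y}\le C\varepsilon_K\varrho^K$, we get $\norm{\Pi_NWv}\le C\varepsilon_K\varrho^K$. For a fixed $m$, the coordinate $v_m$ is a non-zero constant. By~\eqref{eq:test},
\[
(W_N^{-\sigma})_{mm}\ge c\,\varrho^{-2K}e^{2(\sigma-1)K^2}\to\infty \ ,
\]
which proves (b).

\section{Proof of Theorem~\ref{th:toeplitz}}

Let $\mu_N$ be the spectral measure of $f$ for $W_N$. It is supported in $[0,\norm{W}]$, and each of its moments eventually equals that of $\mu_f$. So $\mu_N\to\mu_f$ weakly. By uniform integrability, boundedness of $(W_N^{-s}f|f)$ for one $s$ implies~\eqref{eq:conv} for every smaller exponent. If $[s_0]$ is even, the assertion therefore follows from Theorem~\ref{th:periodic}(a).

Let $[s_0]=2k+1$. For the same reason, it suffices to consider $s=2k+1+\delta<s_0$ with $\delta>0$. Then $\delta<1$ and
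\begin{equation}
\label{eq:delta}
\delta q_j<d_j+1/2 \quad\text{for all } j \ .
\end{equation}
Put $g=W^{-k}f$, $u=W_N^{-1}\Pi_Ng$ and $\norm{v}_*=\norm{W_N^{(1-\delta)/2}v}$. By~\eqref{eq:shift},
\begin{equation}
\label{eq:star}
(W_N^{-s}f|f)^{1/2}=\norm{u}_*+o(1) \ .
\end{equation}
We also put $\tau=N^{-d-1}$, and note that $\tau N^{\delta q-1/2}=N^{q(s-s_1)}$.

\subsection{The finite system}

By the Fej\'er--Riesz theorem, $w=\abs{a}^2$ on the circle, where $a$ is a polynomial of some degree $\rho$ without zeros in $\abs{z}<1$. Let $A$ be multiplication by $a$, so that $W=A^*A$. Define $b$ by $\hat b=\hat g/\bar a$ on the circle. It decays exponentially, and $\hat b$ vanishes at $t_j$ to the exact order $d_j$. Thus
\[
\beta_{jl}=\sum_nb_nn^lt_j^n
\]
is zero for $l<d_j$ and non-zero for $l=d_j$.

Let $I=[-N,N+\rho]$ and $S=Au$. The equation for $u$ says that $S$ is the orthogonal projection of $b$ onto $AV_N$. Hence $S=1_Ib-R$, where $R$ is the projection of $1_Ib$ onto $\ell^2(I)\ominus AV_N$. A sequence on $I$ belongs to $AV_N$ exactly when its transform is divisible by $a$. So the complement is spanned by the sequences $n^lt_j^{-n}$ with $l<q_j$, and by the sequences $(n-N)^l\bar\zeta^{\,n-N}$, where $\zeta$ is a zero of $a$ with $\abs{\zeta}>1$ and $l$ is less than its multiplicity. Accordingly,
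\[
R_n=\sum_jt_j^{-n}p_j(n/N)+E_n \ ,\qquad \deg p_j<q_j \ ,
\]
where $E$ is a combination of the sequences of the second kind. Let $\norm{p_j}$ be the maximum of $\abs{p_j}$ on $[-1,1]$, and let $\Sigma=\sum_j\norm{p_j}$.

The sequences of the second kind have bounded $\ell^1(I)$ norms and exponentially small products with $b$. Their Gram matrix has an invertible limit. Their normal equations therefore give $\abs{E_n}\le C(\Sigma+e^{-cN})e^{-c(N-n)}$.

Next we test against $N^{-1}(n/N)^lt_j^{-n}$ with $l<q_j$. The term $p_j$ gives a Riemann sum, and the other polynomial terms are $O(\Sigma/N)$ by summation by parts. So
\[
\int_{-1}^1p_j(x)x^l\,dx=N^{-l-1}\beta_{jl}+O(\Sigma/N+e^{-cN}) \ .
\]
The first term on the right is $O(\tau)$ by the definition of $d$. Hence $\Sigma=O(\tau)$, and
\begin{equation}
\label{eq:moments}
\int_{-1}^1p_j(x)x^l\,dx=N^{-l-1}\beta_{jl}+O(\tau/N) \qquad (l<q_j) \ .
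\end{equation}
In particular,
\begin{equation}
\label{eq:sizes}
\norm{p_j}\le C(N^{-d_j-1}+\tau/N) \ ,\qquad \abs{E_n}\le C\tau e^{-c(N-n)} \ .
\end{equation}

\subsection{The upper bound}

Call a sequence on $[-N,N]$ \emph{negligible} if its $\ell^2$ norm is $O(1)$. Its norm $\norm{\cdot}_*$ is then $O(1)$ too. Sequences which are $O(\tau)$ pointwise are negligible.

By partial fractions, the Taylor coefficients of $1/a$ are $\sum_jt_j^{-n}\Gamma_j(n)+O(e^{-cn})$, with polynomials $\Gamma_j$ of degree less than $q_j$. Since $\hat u=\hat S/a$ and $\norm{S}\le\norm{b}$, the sequence $u$ equals $\sum_jt_j^{-n}U_j(n)$ up to a negligible term, where
\begin{equation}
\label{eq:U}
U_j(n)=\sum_{m\le n}\Gamma_j(n-m)t_j^mS_m=-\sum_{m>n}\Gamma_j(n-m)t_j^mS_m \ .
\end{equation}
The two expressions agree because $\hat S$ vanishes to order at least $q_j$ at $t_j$.

Fix $j$. Say that $\phi\in V_N$ has \emph{type} $(B,\gamma)$ if, for some $n_0\in\{-N,0,N\}$,
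\[
\abs{(\nabla^l\phi)_n}\le CB(1+\abs{n-n_0})^{\gamma-l} \qquad (n\in\Z,\ 0\le l\le q_j) \ .
\]
A smooth dyadic partition of unity splits $t_j^{-n}\phi_n$ into pieces $v^h\in V_N$, $h=1,2,4,\ldots\le CN$, supported where $1+\abs{n-n_0}$ is comparable with $h$. We have $\norm{v^h}\le CBh^{\gamma+1/2}$. Since $(1-z/t_j)^{q_j}$ divides $a$, we also have $\norm{Av^h}\le CBh^{\gamma+1/2-q_j}$. H\"older's inequality gives $\norm{v}_*\le\norm{v}^\delta\norm{Av}^{1-\delta}$ on $V_N$, so
\begin{equation}
\label{eq:type}
\norm{(t_j^{-n}\phi_n)_n}_*\le CB\sum_hh^{\gamma-q_j+\delta q_j+1/2} \ .
\end{equation}

Let $\chi$ be a smooth function of $n/N$, equal to $1$ for $n\le N/4$ and to $0$ for $n\ge N/2$. We use the first expression in~\eqref{eq:U} for $\chi U_j$ and the second for $(1-\chi)U_j$. We insert $S=1_Ib-R$ and restrict each term to $[-N,N]$. There are three kinds of terms.

\begin{enumerate}
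\item \emph{The term $b$.} Its contribution to $(1-\chi)U_j$ is exponentially small. Its contribution to $\chi U_j$ is $\chi1_{n\ge0}G(n)+O(e^{-c\abs{n}})$, where
\[
G(n)=\sum_{m\in\Z}\Gamma_j(n-m)t_j^mb_m \ .
\]
This polynomial has degree at most $q_j-1-d_j$, and vanishes if $d_j\ge q_j$. So $\chi1_{n\ge0}G$ has type $(1,q_j-1-d_j)$. By~\eqref{eq:delta}, the bound~\eqref{eq:type} is $O(1)$.

\item \emph{The term $p_j$.} We obtain convolutions of $1_Ip_j(m/N)$ with $\Gamma_j$ restricted to a half-line. The $l$-th difference of this kernel is $O((1+\abs{n})^{q_j-1-l})$ for $l<q_j$, and is finitely supported for $l=q_j$. Both contributions therefore have type $(\norm{p_j},q_j)$, with $n_0=-N$ and $n_0=N$ respectively. The bound~\eqref{eq:type} is $C\norm{p_j}N^{\delta q_j+1/2}$. By~\eqref{eq:sizes} and~\eqref{eq:delta}, this is at most $C(1+\tau N^{\delta q-1/2})$.

\item \emph{The terms $p_{j'}$ with $j'\ne j$, and $E$.} Here we sum $(t_j/t_{j'})^m$ against the polynomial $\Gamma_j(n-m)p_{j'}(m/N)$. Repeated summation by parts leaves only end terms. Those at $m=n$ are $O(\tau)$. Those at the end of $I$ form a polynomial in $n+N$ or $n-N$, of degree less than $q_j$ and with coefficients $O(\tau)$. For $E$, the sum over $m\le n$ is $O(\tau)$ by~\eqref{eq:sizes}, and the sum over all of $I$ is again such a polynomial in $n-N$. Up to negligible terms, these contributions have type $(\tau,q_j-1)$. The bound~\eqref{eq:type} is $C\tau\sum_hh^{\delta q_j-1/2}\le C(1+\tau N^{\delta q-1/2})$.
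\end{enumerate}

Altogether $\norm{u}_*\le C(1+N^{q(s-s_1)})$. By~\eqref{eq:star}, this proves the upper bound in~\eqref{eq:rate}. It also gives boundedness, and hence~\eqref{eq:conv}, for all $s<\min(s_0,s_1)$.

\subsection{The lower bound}

Assume that $s_1<s_0$, and number the zeros so that $q_1=q$. From $s_0\le2k+1+(2d_1+1)/(2q)$ we get $d_1\ge d+2$. Thus $\norm{p_1}=O(\tau/N)$. On the arc $z=t_1e^{i\xi/N}$, $\abs{\xi}\le1$, the transform of $1_Ib$ is $O(N^{-d_1})=O(\tau/N)$.

Put $\omega_j=t_1/t_j$. For $j\ne1$ and a smooth function $F$, two summations by parts give
\[
\sum_{n\in I}\omega_j^nF(n/N)=\frac{\omega_j^{-N}F(-1)-\omega_j^{N+\rho+1}F(1)}{1-\omega_j}+O\bigl(\norm{F}_{C^2[-2,2]}/N\bigr) \ .
\]
We apply this to $F(x)=p_j(x)e^{i\xi x}$. The term $p_1$ gives a Riemann sum, and $E$ gives a multiple of $e^{i\xi}$ up to $O(\tau/N)$. Hence, uniformly on the arc,
\[
-\hat S(z)=X_Ne^{-i\xi}+Y_Ne^{i\xi}+N\int_{-1}^1p_1(x)e^{i\xi x}dx+O(\tau/N) \ ,
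\]
where $Y_N$ does not depend on $\xi$ and
\[
X_N=\sum_{j\ne1}\frac{\omega_j^{-N}p_j(-1)}{1-\omega_j} \ .
\]
The functions $e^{\pm i\xi}$ and $\int_{-1}^1x^le^{i\xi x}dx$, $l<q$, are Fourier transforms of linearly independent measures. Being entire, they are linearly independent on $[-1,1]$. Therefore
\begin{equation}
\label{eq:arc}
\int_{-1}^1|\hat S(t_1e^{i\xi/N})|^2d\xi\ge c\abs{X_N}^2-C\tau^2/N^2 \ .
\end{equation}

Let $J=\{j:d_j=d<q_j\}$. This set is non-empty and does not contain $1$. By~\eqref{eq:moments}, $p_j/\tau\to0$ for $j\notin J$. For $j\in J$ we have $p_j/\tau\to\beta_{jd}\kappa_j$, where $\kappa_j$ is the polynomial of degree less than $q_j$ whose moments $\int_{-1}^1\kappa_j(x)x^ldx$, $l<q_j$, equal $1$ for $l=d$ and $0$ otherwise.

Let $P_l$ be the Legendre polynomials. By the reproducing property, $\kappa_j(-1)$ is the coefficient of $x^d$ in
\[
\sum_{l<q_j}(l+\tfrac12)P_l(-1)P_l(x)=\tfrac12\bigl(P_{q_j}'(-x)+P_{q_j-1}'(-x)\bigr) \ .
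\]
Each $P_l$ contains exactly the powers $x^l,x^{l-2},\dots$, so this coefficient is not zero. It follows that
\[
X_N/\tau=\sum_{j\in J}c_j\omega_j^{-N}+o(1) \ ,\qquad c_j\ne0 \ .
\]
The $\omega_j$ are distinct, so the mean square of the sum over $N$ is $\sum\abs{c_j}^2>0$. Thus $\abs{X_N}\ge c\tau$ along a subsequence, and for all large $N$ if $J$ has one element.

On the arc $\abs{a}\le CN^{-q}$. For these $N$, therefore, \eqref{eq:arc} gives $\norm{u}^2\ge c\tau^2N^{2q-1}$. Using~\eqref{eq:gap} with $\nu=2q$, we obtain
\begin{equation}
\label{eq:lower}
\norm{u}_*^2\ge cN^{-2q(1-\delta)}\norm{u}^2\ge cN^{2q(s-s_1)} \ .
\end{equation}
This completes the proof of~\eqref{eq:rate}, and shows that~\eqref{eq:conv} fails for $s>s_1$.

Finally, let $s=s_1$. Since $s_1<2k+2$, we have $2d+3<2q$, so $\norm{u}\to\infty$ along the subsequence. For any $\varepsilon>0$, the spectral component of $u$ in $[\varepsilon,\infty)$ has norm at most $\norm{g}/\varepsilon$. Hence~\eqref{eq:lower} eventually holds for the component in $[0,\varepsilon)$, with $c$ independent of $\varepsilon$. By~\eqref{eq:shift}, $\int_{[0,\varepsilon)}\lambda^{-s}d\mu_N\ge c$ for these $N$. Weak convergence gives
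\[
\liminf_{N\to\infty}\int_{(\varepsilon,\infty)}\lambda^{-s}d\mu_N\ge\int_{(\varepsilon,\infty)}\lambda^{-s}d\mu_f \ .
\]
Adding the two bounds and letting $\varepsilon\to0$, we find $\limsup(W_N^{-s}f|f)\ge(W^{-s}f|f)+c$. So~\eqref{eq:conv} fails at $s_1$ as well.

\section{Applicability of the approximation}

The sections $W_{PQ}$ of~\cite{werp} are taken on $[-P,Q]$, with $P$ and $Q$ growing independently. Our counterexamples rule out this double limit, since they diverge along $P=Q$. The proof of Theorem~\ref{th:periodic}(a) applies to the double limit when $k=0$. For $k\ge1$ it applies when $\log(P+Q)=o(\min(P,Q))$, because the error $e^{-c\min(P,Q)}$ has to beat a power of $P+Q$.

Some restriction of this kind is necessary. Take $w=\abs{1-z}^2\abs{2-z}^2$, $D=0$ and $\hat f=(1-z)^r$ with $r\ge s\ge2$, so that $(W^{-s}f|f)<\infty$. Let $H$ be the compression of $W$ to $[-P,\infty)$. If $Hu=f$ with $u\in\ell^2$, then
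\[
w\hat u=\hat f+c_1z^{-P-1}+c_2z^{-P-2} \ .
\]
Square integrability at $z=1$ forces $c_1=c_2=0$. But $\hat f/w$ has a pole at $1/2$, whereas $z^P\hat u$ is analytic in the disk. So $f$ is not in the range of $H$, and $(H^{-s}f|f)=\infty$. By weak convergence of the spectral measures, $(W_{PQ}^{-s}f|f)\to\infty$ as $Q\to\infty$, for every fixed $P$. The intervals $[2,3],[4,5],\dots$ are thus lost on sufficiently lopsided sections.

In Theorem~\ref{th:periodic}(b), some other diagonal elements of $W^{-s}$ are infinite. This cannot be avoided. The lowest eigenvalue of the symbol of a gapless periodic matrix on $\Z$ vanishes at least quadratically, so some diagonal element is infinite as soon as $s\ge1/2$. Theorem~\ref{th:other}(b) shows that, for general band matrices, finiteness of all elements does not restore convergence.

\section{Summary and generalization}

Suppose that the spectral gap is replaced by the assumption that the desired diagonal element is finite. On symmetric sections with $D\ge0$, the approximation of $W^\alpha$ then extends from $\alpha\ge0$ to $\alpha\ge-1$, and for general band matrices no further. For periodic matrices on $\Z$ it gains exactly the intervals $[-3,-2],[-5,-4],\dots$. For each Toeplitz matrix with $D=0$, the threshold depends only on the orders of the zeros of $w$ and $\hat f$.

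Taking direct sums over the remaining coordinates extends Theorem~\ref{th:other}(a) to cubes in every dimension above two, at least for $D=0$. We have not determined the threshold of an individual matrix of period greater than one.

\end{document}
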